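\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\PPA}{\mathrm{PPA}}
\newcommand{\PPAD}{\mathrm{PPAD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
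\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\large\bf The Horizontal Tensor Complementarity Problem\\ with a P Tensor Pair Is PPA-Complete}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yadav, Sharma and Palpandi \cite{YSP} used Borsuk's theorem to show that the horizontal tensor complementarity problem (HTCP) is solvable for every $\PP$ tensor pair of even order. We prove that their theorem is computationally equivalent to the Borsuk--Ulam theorem. For every even order $m\ge4$, finding an approximate solution is PPA-complete, even for sparse, well-conditioned pairs with bounded integer entries and a constant tolerance. The tensor complementarity problem with a $P$ tensor is shown to be PPAD-complete. Thus, in contrast with the matrix case, the horizontal problem does not reduce to the standard one unless $\PPA=\PPAD$. The main tool embeds an arbitrary nonsingular tensor equation in an HTCP with a $\PP$ tensor pair of the same order. We also find that every odd integer is the degree of such a pair, and that the real B\'ezout theorem for cubic forms is PPA-complete.
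\end{abstract}

\section{Introduction}

For matrices $A,B\in\R^{n\times n}$ and a vector $\q\in\R^n$, the horizontal linear complementarity problem (HLCP) asks for $\x,\y\in\R^n$ with
\[
\x\wedge\y=\0,\qquad A\x-B\y=\q,
\]
where $\wedge$ is the componentwise minimum. The choice $A=I$ gives the linear complementarity problem (LCP). Unique solvability for all $\q$ characterizes the $P$ pairs $\{A,B\}$; see \cite{SG,CGT}. In such a pair $A$ is invertible and $A^{-1}B$ is a $P$ matrix. Hence the HLCP with a $P$ pair is no harder than the LCP with a $P$ matrix.

The tensor complementarity problem TCP$(\B,\q)$ asks for $\y$ with $\y\wedge(\B\y^{m-1}+\q)=\0$, where $\B$ is a tensor of order $m$. It is solvable for all $\q$ when $\B$ is a $P$ tensor \cite{BHW,DLQ}, and Gowda \cite{Gowda} treated more general polynomial problems by degree theory. Yadav, Sharma and Palpandi \cite{YSP} introduced the horizontal version HTCP$(\A,\B,\q)$,
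\begin{equation}\label{htcp}
\x\wedge\y=\0,\qquad \A\x^{m-1}-\B\y^{m-1}=\q,
\end{equation}
which was later extended to several tensors in \cite{SV}. Their main existence theorem says that \eqref{htcp} is solvable whenever $m$ is even and $\{\A,\B\}$ is a $\PP$ tensor pair. They asked how the HTCP is related to the TCP, and they linked the two $P$ properties when $\A$ has a matrix as a left inverse. Most tensors have no such inverse. Accordingly, their existence proof uses Borsuk's theorem on odd maps, while Brouwer's theorem suffices for $P$ tensors. It is natural to ask whether this difference belongs to the problem or only to the proof.

Papadimitriou's classes $\PPAD\subseteq\PPA$ \cite{Pap} make the question precise. The first consists of the search problems that reduce to finding an approximate Brouwer fixed point. It contains the computation of bimatrix equilibria and the LCP with a $P$ matrix; see \cite{CDT,FGMS}. The second plays the same role for the Borsuk--Ulam theorem \cite{ABB}. The two classes are believed to differ, and they do differ relative to an oracle \cite{BCEIP}. The first PPA-complete problem without a circuit in its input was consensus halving \cite{FG}, for which hardness at a constant tolerance was proved in \cite{DFHM}. Search problems based on B\'ezout's theorem over $\mathbb C$ were introduced in \cite{AGR}, where their relation to the classical classes was left open. We know of no earlier result on the complexity of the HTCP.

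Our main result is that the HTCP with a $\PP$ tensor pair is PPA-complete for every even $m\ge4$. The hard instances have boundedly many nonzero entries in each row, bounded integer entries, a $\PP$ property that holds with a constant margin, and a constant tolerance. We also prove that the TCP with a $P$ tensor is PPAD-complete. So the horizontal problem reduces to the standard one if and only if $\PPA=\PPAD$.

The main obstacle is the $\PP$ property, which every constructed instance must satisfy. We overcome it by showing that any equation $\F\s^{m-1}=\q$ whose left side vanishes only at the origin can be simulated, as accurately as desired, by a $\PP$ tensor pair of the same order. The two tensors in this construction have to be different, because of an obstruction modulo $3$.

The paper is organized as follows. Section 2 fixes notation and recalls the results that we use. Section 3 states the main theorem. Subsection 3.1 proves membership in PPA, Subsection 3.2 gives the embedding and its consequences for the degree, and Subsection 3.3 constructs hard tensor equations. Subsection 3.4 completes the proof, and Subsection 3.5 treats the TCP.

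\section{Preliminaries}

The following conventions are in force throughout.
\begin{itemize}
\item[(i)] The order $m\ge4$ is a fixed even integer, and $d=m-1$. We write $[n]=\{1,\dots,n\}$, and $\e_i$ is the $i$-th coordinate vector.
\item[(ii)] The maximum, Euclidean and $\ell_1$ norms of $\x$ are $\|\x\|$, $|\x|$ and $\|\x\|_1$.
\item[(iii)] We write $\x*\y$ for the componentwise product, $\x^{[d]}$ for the componentwise power, and $\x^{\pm}=\max\{\pm\x,\0\}$. For real $t$, let $[t]_0^1=\min\{1,\max\{0,t\}\}$.
\item[(iv)] $T(m,n)$ is the set of real tensors of order $m$ and dimension $n$. For $\A\in T(m,n)$,
\[
(\A\x^d)_i=\sum_{i_1,\dots,i_d}a_{ii_1\dots i_d}x_{i_1}\cdots x_{i_d},\qquad
\|\A\|=\max_i\sum_{i_1,\dots,i_d}|a_{ii_1\dots i_d}|.
\]
The form $(\A\x^d)_i$ is the $i$-th \emph{row} of $\A$, and we define tensors by listing their rows. For an integer tensor, $\|\A\|$ bounds both the size and the number of the nonzero entries in a row.
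\end{itemize}

\begin{definition}
For $\A,\B,\F\in T(m,n)$, let
\begin{align*}
\mu(\A,\B)&=\min\{\|\A\x^d-\B\y^d\|:\ \x*\y\le\0,\ \|(\x,\y)\|=1\},\\
\nu(\F)&=\min\{\|\F\s^d\|:\ \s\in\R^n,\ \|\s\|=1\}.
\end{align*}
We call $\{\A,\B\}$ a \emph{$\PP$ tensor pair} if $\mu(\A,\B)>0$, and we call $\F$ \emph{nonsingular} if $\nu(\F)>0$.
\end{definition}

By homogeneity and compactness, this is the notion of $\PP$ tensor pair in \cite{YSP}. As observed there, $\B$ is a $P$ tensor exactly when $\{\I,\B\}$ is a $\PP$ tensor pair, where $\I\x^d=\x^{[d]}$.

\subsection{Degree theory}

We use the homotopy invariance and the product formula of the Brouwer degree. For nonsingular $\F$, let $\deg\F$ be the degree of $\s\mapsto\F\s^d$ at the origin. It is odd by Borsuk's theorem. For a $\PP$ tensor pair, $\deg(\A,\B)$ is the degree of $(\x,\y)\mapsto(\x\wedge\y,\A\x^d-\B\y^d)$ at the origin.

\begin{theorem}[{\cite[Theorem 9 and its proof]{YSP}}]\label{ysp}
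Let $\{\A,\B\}$ be a $\PP$ tensor pair of even order. Then $\A$ is nonsingular, $\deg(\A,\B)=\pm\deg\A$, and \eqref{htcp} has a nonempty compact solution set for every $\q$.
\end{theorem}

\begin{theorem}[see \cite{Dold}]\label{dold}
Let a cyclic group of prime order $p$ act freely and orthogonally on a sphere. Every equivariant continuous self-map of the sphere has degree congruent to $1$ modulo $p$.
\end{theorem}

\subsection{Total search problems}

Numbers are rational and written in binary. A \emph{reduction} maps instances to instances, and solutions back to solutions, in polynomial time. We need four known facts. The first two concern maps on a cube $[-R,R]^n$ that can be evaluated in polynomial time and have a known Lipschitz constant of polynomial bit length.

\begin{itemize}
\item[(S1)] If $\Theta:[-R,R]^n\to\R^n$ is odd on the boundary, then finding $\z$ with $\|\Theta(\z)\|\le\varepsilon$ is in PPA \cite{Pap}; see also \cite{DFMS,BHH}.
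\item[(S2)] If $\Phi$ maps $[-R,R]^n$ to itself, then finding $\z$ with $\|\Phi(\z)-\z\|\le\varepsilon$ is in PPAD \cite{Pap,EY}.
\item[(S3)] The problem \textsc{Tucker} is PPA-complete \cite{ABB}. Its input is a Boolean circuit for a labeling $\lambda:\{0,\dots,L\}^2\to\{\pm\e_1,\pm\e_2\}$ with $\lambda(L-i,L-j)=-\lambda(i,j)$ on the boundary. A solution is a unit cell having two corners with opposite labels.
\item[(S4)] The problem \textsc{Pure-Circuit} is PPAD-complete \cite{Pure}. Its input is a set of nodes, each the output of exactly one gate; cycles are allowed. One must assign $0$, $1$ or $\bot$ to each node, subject to two rules. A NOR gate has output $1$ if both of its inputs are $0$, and output $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both outputs equal the input if the input lies in $\{0,1\}$.
\end{itemize}

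\section{The complexity of the HTCP}

Solutions of \eqref{htcp} may be irrational, so we allow a residual. As is customary for the LCP with a $P$ matrix, we also accept a certificate that the hypothesis fails.

\begin{definition}
An \emph{$\varepsilon$-solution} of HTCP$(\A,\B,\q)$ is a pair $(\x,\y)$ with
\[
\x\wedge\y=\0,\qquad\|\A\x^d-\B\y^d-\q\|\le\varepsilon .
\]
The problem $\PP$-HTCP$_m$ has as input $\A,\B\in T(m,n)$, $\q\in\R^n$ and $\varepsilon,\mu_0>0$, all rational. It asks for an $\varepsilon$-solution, or for a \emph{violation}, meaning a pair with
\[
\x*\y\le\0,\qquad \|\A\x^d-\B\y^d\|<\mu_0\|(\x,\y)\|^d .
\]
The special case $\A=\I$ is denoted by $P$-TCP$_m$.
\end{definition}

When $\A=\I$, the vector $\y$ in an $\varepsilon$-solution solves TCP$(\B,\q')$ for some $\q'$ with $\|\q'-\q\|\le\varepsilon$. We can now state the main result.

\begin{theorem}\label{main}
For every even $m\ge4$, the problem $\PP$-{\rm HTCP}$_m$ is $\PPA$-complete. Moreover, there are constants $C,\mu_0,\varepsilon>0$, depending only on $m$, such that finding an $\varepsilon$-solution is $\PPA$-hard even when
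\begin{itemize}
\item[\rm(i)] $\A$ and $\B$ have integer entries and $\|\A\|,\|\B\|\le C$;
\item[\rm(ii)] $\{\A,\B\}$ is a $\PP$ tensor pair with $\mu(\A,\B)\ge\mu_0$, so that no violation exists;
\item[\rm(iii)] $\q$ is a coordinate vector.
\end{itemize}
\end{theorem}

\subsection{Membership in PPA}

\begin{prop}\label{member}
The problem $\PP$-{\rm HTCP}$_m$ is in $\PPA$, and $P$-{\rm TCP}$_m$ is in $\PPAD$.
\end{prop}

\begin{proof}
We may assume $\varepsilon<1$. Choose a positive integer $R$ of polynomial bit length with $\mu_0(R/2)^d>\|\q\|+\varepsilon$. For $\z\in[-3R,3R]^n$, put
\begin{gather*}
t=\big[\|\z\|/R-1\big]_0^1,\qquad \x=\z^+-t\z^-,\qquad \y=(1-t)\z^-,\\
\Theta(\z)=\A\x^d-\B\y^d-(1-t)\q .
\end{gather*}
Then $\x*\y\le\0$ and $\x-\y=\z$. The map $\Theta$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length.

Suppose $\|\Theta(\z)\|\le\varepsilon$. If $\|\z\|\le R$, then $t=0$ and $(\x,\y)$ is an $\varepsilon$-solution. Otherwise $\|(\x,\y)\|>R/2$ and $\|\A\x^d-\B\y^d\|\le\|\q\|+\varepsilon$, so $(\x,\y)$ is a violation. For $\|\z\|\ge2R$ we have $\Theta(\z)=\A\z^d$, which is odd. Hence (S1) gives the first assertion.

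Now let $\A=\I$, and let $\Phi(\z)$ be the projection of $\z-\Theta(\z)$ onto the cube. Suppose $\|\Phi(\z)-\z\|\le\varepsilon$. If $\|\z\|\ge2R$, then $\Theta(\z)=\z^{[d]}$, and $\Phi$ moves a coordinate of largest absolute value by more than $1$. So $\|\z\|<2R$. Then $\Phi(\z)$ is an interior point of the cube, which gives $\Phi(\z)=\z-\Theta(\z)$ and $\|\Theta(\z)\|\le\varepsilon$. The second assertion follows from (S2).
\end{proof}

\subsection{Embedding a tensor equation in a P tensor pair}

If $\F$ is nonsingular and $\x*\y\le\0$, then $\F(\x-\y)^d$ vanishes only at $\x=\y=\0$. However, this expression has monomials that mix $\x$ and $\y$, while $\A\x^d-\B\y^d$ has none. We shall remove the mixed monomials at the cost of a small error. To do so, we split the vector of the $d$ factors of a monomial as $\bu+\bu'+\bv$. Here $\bu$ is a linear function of $\x$, the vector $\bu'$ is a linear function of $\y$, and $\bv$ can be expressed through either. The sign conditions will force one of $\bu,\bu'$ to be small.

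Let $\pi(\s)=s_1\cdots s_d$ for $\s\in\R^d$, and let
\[
\Gamma=\{\e_i\pm\e_k:\ 1\le i<k\le d\}\subset\R^d .
\]
This set has $d(d-1)$ elements, and $\sum_{\bc\in\Gamma}\bc\bc^t=2(d-1)I$. Its role below is related to the complement property of frames in phase retrieval \cite{BCE}.

\begin{lemma}\label{product}
Let $K>0$, and let $\bu,\bu'\in\R^d$ satisfy $\bu*\bu'\ge\0$. For each $\bc\in\Gamma$, let $\rho_\bc$ lie in the closed interval with endpoints $\ip\bu\bc$ and $\ip{\bu'}\bc$. Put
\[
\bv=K\sum_{\bc\in\Gamma}\rho_\bc\bc,\qquad \s=\bu+\bu'+\bv .
\]
Then $|\bu|,|\bu'|,|\bv|\le|\s|$, and
\begin{equation}\label{incl}
\big|\pi(\bu+\bv)-\pi(\bv)+\pi(\bu'+\bv)-\pi(\s)\big|\le3^d\sqrt{2/K}\,|\s|^d .
\end{equation}
\end{lemma}

\begin{proof}
Write $g_\bc=\ip\bu\bc$, $h_\bc=\ip{\bu'}\bc$, $a=\|\bu\|$ and $a'=\|\bu'\|$. For each $\bc$ there is $t\in[0,1]$ with $\rho_\bc=tg_\bc+(1-t)h_\bc$, and so
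\[
\rho_\bc(g_\bc+h_\bc)=tg_\bc^2+(1-t)h_\bc^2+g_\bc h_\bc\ge\min\{g_\bc^2,h_\bc^2\}+g_\bc h_\bc .
\]
Summing over $\Gamma$ gives
\begin{equation}\label{frame}
K^{-1}\ip\bv{\bu+\bu'}\ge\sum_{\bc\in\Gamma}\min\{g_\bc^2,h_\bc^2\}+2(d-1)\ip\bu{\bu'} .
\end{equation}

We claim that the right side is at least $\frac14\min\{a,a'\}^2$. All its terms are nonnegative, so we may assume $aa'>0$. Choose $i,k$ with $|u_i|=a$ and $|u'_k|=a'$. If $i=k$, then $\ip\bu{\bu'}\ge aa'$, and the claim holds. If $i\ne k$, consider the identity
\[
(u_i+u_k)(u'_i+u'_k)-(u_i-u_k)(u'_i-u'_k)=2(u_iu'_k+u_ku'_i).
\]
The product of $u_iu'_k$ and $u_ku'_i$ is $(u_iu'_i)(u_ku'_k)\ge0$. Hence the right side has absolute value at least $2aa'$, and $|g_\bc h_\bc|\ge aa'$ for some $\bc\in\Gamma$. Since $|g_\bc|\le2a$ and $|h_\bc|\le2a'$, we get $|g_\bc|\ge a/2$ and $|h_\bc|\ge a'/2$. This proves the claim.

Expanding $|\s|^2$ and using \eqref{frame}, we obtain
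\[
|\s|^2\ge|\bu|^2+|\bu'|^2+|\bv|^2+\tfrac K2\min\{a,a'\}^2 .
\]
This gives the first assertion, and also $aa'\le\sqrt{2/K}\,|\s|^2$. Finally, expand $\pi(\bu+\bu'+\bv)$ into $3^d$ products. The expression $\pi(\bu+\bv)-\pi(\bv)+\pi(\bu'+\bv)$ is the sum of those products that do not involve both $\bu$ and $\bu'$. Each remaining product has absolute value at most $aa'|\s|^{d-2}$, and \eqref{incl} follows.
\end{proof}

\begin{theorem}\label{embed}
For every $\delta>0$ there is a constant $C=C(m,\delta)$ with the following property. To each $\F\in T(m,n)$ with $k$ nonzero entries one can associate $\A,\B\in T(m,N)$, where $N=n+d^2k$, such that the following statements hold.
\begin{itemize}
\item[\rm(i)] We have $\|\A\|,\|\B\|\le C(1+\|\F\|)$. If $\F$ has integer entries, then so do $\A$ and $\B$, and they are computable in polynomial time.
\item[\rm(ii)] Let $\x*\y\le\0$. Let $\s$ consist of the first $n$ coordinates of $\x-\y$, and write $\A\x^d-\B\y^d=(\ba,\bb)\in\R^n\times\R^{N-n}$. Then
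\begin{align}
\|(\x,\y)\|^d&\le C\big(\|\s\|^d+\|\bb\|\big),\label{size}\\
\|\ba-\F\s^d\|&\le\|\F\|\big(\delta\|\s\|^d+C\|\bb\|\big).\label{approx}
\end{align}
\item[\rm(iii)] Suppose that $\F$ is nonsingular and $\delta\|\F\|\le\nu(\F)/2$. Then $\{\A,\B\}$ is a $\PP$ tensor pair, with
\[
\frac1{\mu(\A,\B)}\le C+\frac{2C(1+C\|\F\|)}{\nu(\F)},\qquad \deg(\A,\B)=\pm\deg\F .
\]
Every solution of {\rm HTCP}$(\A,\B,(\q,\0))$ satisfies $\|\F\s^d-\q\|\le2\delta\|\F\|\|\q\|/\nu(\F)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\x'=-\y$. Then $\x*\y\le\0$ becomes $\x*\x'\ge\0$, and $s_i=x_i+x'_i$ for $i\in[n]$. As $d$ is odd, $\A\x^d-\B\y^d=\A\x^d+\B\x'^d$. To define $\A$ and $\B$, it therefore suffices to list $N$ rows, each the sum of a form in $\x$ and a form in $\x'$.

Fix a positive integer $K$ with $3^dd^{d/2}\sqrt{2/K}\le\delta/2$. For each nonzero entry $f_{ii_1\dots i_d}$ of $\F$, add a block of $d^2$ coordinates. Denote this block by $(\bu,\bw)\in\R^d\times\R^\Gamma$ in $\x$, and by $(\bu',\bw')$ in $\x'$. Define the linear expressions
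\[
\rho_\bc=\ip\bu\bc-w_\bc,\qquad \rho'_\bc=\ip{\bu'}\bc+w'_\bc,\qquad
\bv=K\sum_{\bc\in\Gamma}\rho_\bc\bc,\qquad \bv'=K\sum_{\bc\in\Gamma}\rho'_\bc\bc .
\]
Unprimed expressions depend only on $\x$, and primed ones only on $\x'$. The block contributes the following $d^2$ rows to $\bb$:
\begin{align}
&\rho_\bc^{\,d}-(\rho'_\bc)^d &&(\bc\in\Gamma),\label{row1}\\
&(u_j+v_j-x_{i_j})^d+(u'_j-x'_{i_j})^d &&(j\in[d]).\label{row2}
\end{align}
The \emph{output} of the block is
\[
\omega=\pi(\bu+\bv)-\pi(\bv)+\pi(\bu'+\bv').
\]
The $i$-th row of $\ba$ is the sum of $f_{ii_1\dots i_d}\,\omega$ over the blocks with first index $i$.

(i): Each of \eqref{row1}, \eqref{row2} and $\omega$ is a signed sum of at most three products of $d$ integer linear forms. The $\ell_1$ norms of these linear forms are bounded in terms of $d$ and $K$. This gives (i).

(ii): In this part, implied constants depend only on $m$ and $\delta$. For odd $d$ and real $\alpha,\beta$, we have $|\alpha+\beta|^d\le2^{d-1}|\alpha^d+\beta^d|$. Put $\tau=(2^{d-1}\|\bb\|)^{1/d}$. Fix a block, and let $\hat\s=(s_{i_1},\dots,s_{i_d})$. Rows \eqref{row1} and \eqref{row2} give
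\[
|w_\bc+w'_\bc-\ip{\bu-\bu'}\bc|\le\tau,\qquad\|\bu+\bu'+\bv-\hat\s\|\le\tau .
\]

We can change $w_\bc$ and $w'_\bc$ by at most $\tau$ each, so that their sum becomes $\ip{\bu-\bu'}\bc$ and their product stays nonnegative. Indeed, if the old and new sums have positive product, rescale both numbers by the same factor. Otherwise, replace them by $\ip{\bu-\bu'}\bc$ and $0$. Mark the modified quantities with a tilde. Then $\tilde\rho_\bc=\tilde\rho'_\bc$, and this number lies between $\ip\bu\bc$ and $\ip{\bu'}\bc$ because $\tilde w_\bc\tilde w'_\bc\ge0$. In particular $\tilde\bv=\tilde\bv'$, and Lemma \ref{product} applies with
\[
\tilde\s=\bu+\bu'+\tilde\bv=\hat\s+O(\tau).
\]

The lemma, together with $|\tilde w_\bc|,|\tilde w'_\bc|\le|\ip{\bu-\bu'}\bc|$, shows that all coordinates of the block are $O(\|\s\|+\tau)$. Also $|x_i|,|x'_i|\le|s_i|$ for $i\in[n]$. This proves \eqref{size}. By \eqref{incl} and the choice of $K$, we have $|\tilde\omega-\pi(\tilde\s)|\le\frac\delta2\|\tilde\s\|^d$. Undoing the modification and using Young's inequality, we get
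\[
|\omega-\pi(\hat\s)|\le\tfrac\delta2\|\s\|^d+O\big(\tau(\|\s\|+\tau)^{d-1}\big)\le\delta\|\s\|^d+O(\|\bb\|).
\]
Multiplying by $|f_{ii_1\dots i_d}|$ and summing over a row gives \eqref{approx}.

(iii): From \eqref{approx} and $\|\F\s^d\|\ge\nu(\F)\|\s\|^d$ we obtain
\begin{equation}\label{lower}
\tfrac12\nu(\F)\|\s\|^d\le\|\ba\|+C\|\F\|\|\bb\| .
\end{equation}
Substituting this in \eqref{size} gives the bound on $\mu(\A,\B)$. Taking $(\ba,\bb)=(\q,\0)$ in \eqref{approx} and \eqref{lower} gives the last assertion.

For the degree, put $\y=\0$ and write $\x=(\s,\boldsymbol\xi)$. Then $\bb=(L_0\s+L_1\boldsymbol\xi)^{[d]}$ for some matrices $L_0,L_1$, and the square matrix $L_1$ is invertible by \eqref{size}. Consider the homotopy
\[
\x\mapsto\big((1-t)\ba+t\F\s^d,\ \bb\big),\qquad t\in[0,1].
\]
At a zero we have $\bb=\0$, hence $\s=\0$ by \eqref{approx}, and hence $\x=\0$ by \eqref{size}. At $t=0$ the map is $\A\x^d$. At $t=1$, after an invertible linear change of variables, it is the product of $\F\s^d$ and $\boldsymbol\xi^{[d]}$. Thus $\deg\A=\pm\deg\F$, and Theorem \ref{ysp} finishes the proof.
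\end{proof}

A $P$ pair of matrices has degree $\pm1$. For tensors, the parity given by Borsuk's theorem is the only restriction.

\begin{corollary}\label{degrees}
For each even $m\ge4$, the degrees of the $\PP$ tensor pairs of order $m$ are exactly the odd integers.
\end{corollary}

\begin{proof}
The degree is odd by Theorem \ref{ysp}. Conversely, for $r\ge0$, define a real tensor $\F$ on $\mathbb C^{r+1}=\R^{2r+2}$ by the complex rows
\[
F_0=|\zeta_r|^{d-1}\zeta_r,\qquad F_j=|\zeta_j|^{d-1}\zeta_j-|\zeta_0|^{d-3}\zeta_0^2\zeta_{j-1}\quad(j\in[r]).
\]
If $\zeta_0=\varrho e^{it}$ with $\varrho\ge0$, the equations $F_1=\dots=F_r=0$ say that $\zeta_j=\varrho e^{i(2j+1)t}$ for all $j$. Then $F_0=\varrho^de^{i(2r+1)t}$. So $\F$ is nonsingular, and $(1,0,\dots,0)$ is a regular value with $2r+1$ preimages. Rotations of the complex coordinates in the domain and range carry these preimages to one another, so they have the same index. Hence $\deg\F=\pm(2r+1)$. Now apply Theorem \ref{embed}. Negating one row of both $\A$ and $\B$ reverses the sign of the degree.
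\end{proof}

The construction treats $\A$ and $\B$ differently. The next result shows that this cannot be avoided.

\begin{prop}\label{three}
If $\{\A,\A\}$ is a $\PP$ tensor pair of even order, then $\deg(\A,\A)$ is not divisible by $3$.
\end{prop}

\begin{proof}
Write $f(\x)=\A\x^d$, and let $V$ be the quotient of $(\R^n)^3$ by the diagonal. Each class has a unique representative $(\ba,\bb,\bc)$ with componentwise median $\0$, and this representative depends continuously on the class. It satisfies $\ba*\bb\le\0$ and $\ba*\bc\le\0$. Let $G:V\to V$ send the class to that of $(f(\ba),f(\bb),f(\bc))$. Use $(\ba-\bb,\ba-\bc)$ as coordinates on $V$. Then $G$ is the map at $t=0$ in the homotopy
\[
\big(f(\ba-t\bb)-f((1-t)\bb),\ \ f(\ba-t\bc)-f((1-t)\bc)\big),\qquad t\in[0,1].
\]
By the $\PP$ property, this vanishes only when $\ba=\bb=\bc$. At $t=1$ it is $f\times f$, so $\deg G=(\deg\A)^2$. The cyclic shift of the three factors commutes with $G$ and acts freely on $V\setminus\{\0\}$. By Theorem \ref{dold}, $(\deg\A)^2\equiv1\pmod3$. The claim now follows from Theorem \ref{ysp}.
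\end{proof}

\subsection{Hard nonsingular tensor equations}

To use Theorem \ref{embed}, we need hard tensors $\F$ for which $\|\F\|$ and $1/\nu(\F)$ are bounded. We first turn an instance of \textsc{Tucker} into an odd map that stays away from zero. Identify its grid with a uniform grid on $[-1,1]^2$.

\begin{lemma}\label{phi}
Each instance of \textsc{Tucker} determines an odd map $\varphi:\R^3\setminus\{\0\}\to[-1,1]^3$ with the following properties.
\begin{itemize}
\item[\rm(i)] It is constant on rays, computable in polynomial time, and $O(L)$-Lipschitz on the unit sphere.
\item[\rm(ii)] We have $\|\varphi(\bt)\|_1\ge1$ for all $\bt$.
\item[\rm(iii)] If $|\varphi_1(\bt)|+|\varphi_2(\bt)|<1$, then one of the points $\pm(\theta_1,\theta_2)/\|\bt\|$ lies in a solution cell.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g:[-1,1]^2\to\R^2$ interpolate the labels bilinearly on each cell. Then $\|g\|_1\le1$, with equality on every cell that is not a solution. Also, $g$ is odd on the boundary.

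Orient the boundary counterclockwise. For $\p$ on a boundary edge of the grid, let $\kappa(\p)$ be $1-\|g(\p)\|_1$ times the label of the initial vertex of the edge, rotated by $\pi/2$. The map $\kappa$ vanishes at grid points, so it is well defined and continuous. It is odd, because $\p\mapsto-\p$ preserves the orientation. It is nonzero only on edges with opposite labels, and there $g(\p)$ and $\kappa(\p)$ lie on different coordinate axes.

Define $\varphi$ on the surface of $[-1,1]^3$ by
\begin{gather*}
\varphi(\p,1)=(g(\p),1),\qquad\varphi(\p,-1)=(-g(-\p),-1),\\
\varphi(\p,h)=\big(g(\p)+(1-|h|)\kappa(\p),\ h\big)\quad\text{if }\|\p\|=1,
\end{gather*}
and extend it along rays. The formulas agree on overlaps and define an odd map satisfying (i). On the side faces,
\[
|\varphi_1|+|\varphi_2|=\|g(\p)\|_1+(1-|h|)\big(1-\|g(\p)\|_1\big),
\]
which lies between $\max\{\|g(\p)\|_1,1-|h|\}$ and $1$. This gives (ii) and (iii) there. On the top and bottom faces both statements are immediate.
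\end{proof}

Since $L$ is exponentially large, $\varphi$ may oscillate very quickly. We next show that a circuit with a constant error in every gate can still evaluate $\varphi$ at some point near its input.

\begin{definition}
A \emph{noisy circuit} is a finite sequence of gates, with a unit vector $\z\in\R^3$, $|\z|=1$, as its input. Each gate $\alpha$ has a rule $P_\alpha$. For an input gate, $P_\alpha=(1+z_iz_j)/2$ for some $i,j\in[3]$. For any other gate, $P_\alpha$ is a function of the values of some earlier gates. A \emph{$\tau$-run} at $\z$ assigns a real value $b_\alpha$ to each gate so that $|b_\alpha-P_\alpha|\le\tau$. Nine gates $o(i,j)$ are designated as outputs. The \emph{result} of the run is the vector $\mathbf r\in\R^3$ with $r_i=\sum_jb_{o(i,j)}z_j$.
\end{definition}

The following proof adapts standard devices. Averaging over shifted copies of a circuit comes from \cite{DGP,CDT}, and folding a fine grid comes from \cite{CDT}. Allowing at most one undecided bit is the idea of the PURIFY gate \cite{Pure}.

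\begin{lemma}\label{circuit}
There are absolute constants $\tau\in(0,1]$ and $C_0$, and a fixed finite list of rational polynomials of degree at most $2$, with the following property. From an instance of \textsc{Tucker} one can compute in polynomial time a noisy circuit, whose non-input rules come from the list, such that every $\tau$-run at every unit vector satisfies the following statements.
\begin{itemize}
\item[\rm(i)] We have $|b_\alpha|\le C_0$ for all $\alpha$.
\item[\rm(ii)] If $|r_1|,|r_2|\le\frac1{10}$, then $|r_3|\ge\frac12$. In this case, if the values $b_\alpha$ are rational, a solution cell can be computed from them in polynomial time.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma\le1/100$ be the reciprocal of a positive integer, to be fixed below. Until it is fixed, implied constants are absolute and independent of $\gamma$. We first build a circuit with continuous rules taking values in $[-1,1]$, and study its $\gamma$-runs. Let $k$ be the least integer with $2^{-k}\le\gamma/L$.

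\emph{Step 1: reading the input.} Define
\[
T(x)=\left[\frac{\min\{x,1-x\}-\gamma}{1/2-2\gamma}\right]_0^1,\qquad\psi_0(x)=\frac x2,\qquad\psi_1(x)=1-\frac x2 .
\]
For each of the six pairs $i\le j$, take a chain of gates with values $x_0,\dots,x_k$. The first is the input gate $(1+z_iz_j)/2$, and the rule for $x_{l+1}$ is $T(x_l)$. In a $\gamma$-run, all $x_l$ lie in $[-\gamma,1+\gamma]$. Call $l$ \emph{central} if $|x_l-\frac12|\le\gamma$. After a central index, the next value is within $\gamma$ of $1$, and all later values are within $\gamma$ of $0$. So each chain has at most one central index.

Choose $1/\gamma$ disjoint closed intervals $J$ of positive length inside $(\frac12-\gamma,\frac12+\gamma)$. Let $\chi_J:\R\to[0,1]$ be continuous, equal to $0$ to the left of $J$ and to $1$ to the right of $J$. For every $J$, every chain and every $l<k$, add a gate with rule $\chi_J(x_l)$. Call $J$ \emph{good} if it contains no value from any of the six chains. All but at most six intervals are good.

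For a good $J$, each chain yields bits $\beta_l=\chi_J(x_l)\in\{0,1\}$. Put
\[
\xi=\psi_{\beta_0}\circ\dots\circ\psi_{\beta_{k-1}}(\tfrac12),
\]
and let $W_J$ be the symmetric $3\times3$ matrix whose entries are the six numbers $2\xi-1$. We claim that, entrywise and for all good $J,J'$,
\begin{equation}\label{close}
|W_J-\z\z^t|\le10\gamma,\qquad|W_J-W_{J'}|\le2^{1-k}.
\end{equation}

For the first bound we check that $|x_l-\psi_{\beta_l}(x_{l+1})|\le3\gamma/2$. If $l$ is central, this follows from $\psi_0(1)=\psi_1(1)=\frac12$. If $x_l<\frac12-\gamma$, then $\beta_l=0$, and it follows from $|T(x_l)-2x_l|\le2\gamma$. The remaining case is symmetric. Each $\psi_\beta$ halves distances, so $|x_0-\xi|\le3\gamma+2^{-k}\le4\gamma$. Adding the error of the input gate gives the first bound.

For the second bound, note that the bit strings of one chain for $J$ and $J'$ can differ only at a central index $l$. The later bits, if any, are then $1,0,\dots,0$. The numbers $\xi$ are the midpoints of the intervals $\psi_{\beta_0}\circ\dots\circ\psi_{\beta_{k-1}}([0,1])$, which have length $2^{-k}$. Since $\psi_0(0)=0$ and $\psi_1(0)=1$, both intervals contain $\psi_{\beta_0}\circ\dots\circ\psi_{\beta_{l-1}}(\frac12)$. This proves \eqref{close}.

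\emph{Step 2: evaluating $\varphi$.} Let $\mathcal W$ be the compact set of symmetric matrices that are entrywise within $1/10$ of $\z\z^t$ for some unit vector $\z$. A matrix $W\in\mathcal W$ has one eigenvalue at least $0.7$, and its other eigenvalues lie in $[-0.3,0.3]$. Let $\pm\bt$ be its leading unit eigenvectors. The projection $\bt\bt^t$ depends smoothly on $W$ near $\mathcal W$. So $\bt$ is, up to sign, a Lipschitz function on $\mathcal W$ with an absolute constant. As $\varphi$ is odd, the matrix
\[
M(W)=\varphi(\bt)\bt^t
\]
does not depend on the sign of $\bt$. Its entries lie in $[-1,1]$ and are $O(L)$-Lipschitz in $W$.

The power method approximates $\pm\bt$ in time polynomial in the number of bits required. Hence we can construct, in polynomial time, a Boolean NAND circuit with the following behavior. It receives $6k$ bits, forms the matrix $W$ as in Step 1, and, if $W\in\mathcal W$, outputs each entry of $M(W)$ to within $\gamma$. An entry is output as $-1+\sum_{i=1}^h2^{1-i}c_i$ with bits $c_i$, where $h$ depends only on $\gamma$.

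Let $\sigma(x)=[3x-1]_0^1$. For each $J$, attach a copy of the Boolean circuit to the gates $\chi_J(x_l)$, using the rule $1-\sigma(a)\sigma(b)$ for NAND. If $J$ is good, induction shows that every gate of its copy is within $\gamma$ of the correct Boolean value. The rule of the output gate $o(i,j)$ is the average over all $J$ of the numbers $-1+\sum_l2^{1-l}\sigma(c_l)$, where the $c_l$ are the values of the gates encoding entry $(i,j)$ in the copy for $J$. Each of these numbers lies in $[-1,1]$, even when $J$ is not good.

Fix a good $J$, and let $\bt$ be the leading unit eigenvector of $W_J$ that is closer to $\z$. By \eqref{close}, $|\bt-\z|=O(\gamma)$, and $M(W_{J'})=M(W_J)+O(\gamma)$ for every good $J'$. The other intervals have total weight at most $6\gamma$ in the average. Therefore
\[
\mathbf r=M(W_J)\z+O(\gamma)=\varphi(\bt)\ip\bt\z+O(\gamma)=\varphi(\bt)+O(\gamma).
\]
Now fix $\gamma$ so small that $\|\mathbf r-\varphi(\bt)\|\le1/10$.

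If $|r_1|,|r_2|\le1/10$, then $|\varphi_1(\bt)|+|\varphi_2(\bt)|\le2/5$. Lemma \ref{phi}(ii) gives $|\varphi_3(\bt)|\ge3/5$, so $|r_3|\ge1/2$. To find a solution cell, try each $J$ in turn. Round its bits, form the matrix $W$, and run the eigenvector computation to accuracy $O(1/L)$. Then inspect the boundedly many cells near the two points in Lemma \ref{phi}(iii). This succeeds when $J$ is good.

\emph{Step 3: quadratic rules.} With $\gamma$ fixed, the non-input rules above come from a finite list of continuous functions, independent of the instance. By the Weierstrass theorem, each is within $\gamma/2$ of a rational polynomial when its arguments lie in $[-2,2]$. Replace each gate by a fixed subcircuit that evaluates this polynomial by affine combinations and products. By uniform continuity, there is $\tau\in(0,\gamma]$ with the following property. For arguments in $[-2,2]$, every $\tau$-run of each subcircuit ends within $\gamma/2$ of its polynomial, and all its values are bounded by a constant $C_0\ge2$. By induction along the circuit, a $\tau$-run of the new circuit restricts to a $\gamma$-run of the old one, whose values lie in $[-2,2]$. This proves (i) and (ii).
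\end{proof}

We now express the circuit by forms of odd degree. A gate value is an even function of $\z$, so we store it as a multiple of $\z$.

\begin{theorem}\label{hardF}
There are constants $C_1,\varepsilon_1>0$, depending only on $m$, with the following property. From an instance of \textsc{Tucker} one can compute in polynomial time an integer tensor $\F\in T(m,n)$ with $\|\F\|\le C_1$ and $\nu(\F)\ge\varepsilon_1$. A solution cell can be computed in polynomial time from any rational $\s\ne\0$ such that
\begin{equation}\label{small}
|(\F\s^d)_i|\le\varepsilon_1\|\s\|^d\qquad\text{for all }i<n .
\end{equation}
\end{theorem}

\begin{proof}
Take the circuit of Lemma \ref{circuit}. The vector $\s$ consists of $\z\in\R^3$ and one vector $\Y_\alpha\in\R^3$ for each gate. Turn each rule $P_\alpha$ into a quadratic form $Q_\alpha(\s)$ by replacing its monomials as follows, and leaving $z_iz_j$ unchanged:
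\[
1\mapsto|\z|^2,\qquad b_\beta\mapsto\ip{\Y_\beta}\z,\qquad b_\beta b_{\beta'}\mapsto\ip{\Y_\beta}{\Y_{\beta'}} .
\]
Let $C_2\ge1$ be an absolute bound for the sum of the absolute values of the coefficients of each $P_\alpha$ and each $Q_\alpha$. Choose rationals $\varepsilon_0,\eta\in(0,\frac1{10}]$ with
\begin{equation}\label{choice}
C_2\varepsilon_0^2+\varepsilon_0+\eta(C_0+1)^d\le\tau .
\end{equation}
The rows of $\F$ are the three components of
\[
F_\alpha=\big(|\z|^{d-1}+\eta|\Y_\alpha|^{d-1}\big)\Y_\alpha-|\z|^{d-3}Q_\alpha(\s)\,\z
\]
for each gate $\alpha$, followed by the three rows
\[
G_i=|\z|^{d-3}\sum_{j=1}^3\ip{\Y_{o(i,j)}}\z z_j,\qquad i=1,2,3.
\]
Since $d\ge3$ is odd, these are forms of degree $d$. There are as many rows as variables.

\emph{Claim.} If $|\z|=1$ and $|F_\alpha|\le\varepsilon_0$ for all $\alpha$, then $b_\alpha=\ip{\Y_\alpha}\z$ is a $\tau$-run at $\z$ with result $(G_1,G_2,G_3)$.

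To prove this, project $F_\alpha$ onto $\z^\perp$. This gives $|\Y_\alpha-b_\alpha\z|\le\varepsilon_0$. Hence $|\ip{\Y_\beta}{\Y_{\beta'}}-b_\beta b_{\beta'}|\le\varepsilon_0^2$, and so $|Q_\alpha-P_\alpha|\le C_2\varepsilon_0^2$ for every $\alpha$. Suppose that the gates before $\alpha$ satisfy the run condition. Exact evaluation of the remaining gates extends their values to a $\tau$-run, so $|P_\alpha|\le C_0$ by Lemma \ref{circuit}(i). Therefore $|\Y_\alpha|\le|Q_\alpha|+\varepsilon_0\le C_0+1$. Taking the inner product of $F_\alpha$ with $\z$ gives
\[
|b_\alpha-Q_\alpha|\le\varepsilon_0+\eta(C_0+1)^d .
\]
By \eqref{choice}, $|b_\alpha-P_\alpha|\le\tau$. The claim follows by induction.

Put $c=(\eta/(2C_2))^{1/(d-2)}<1$, and choose a positive rational $\varepsilon_1\le\min\{\eta/4,c^d\varepsilon_0/2\}$. Let $\s$ satisfy \eqref{small}, and normalize it so that $\|\s\|=1$. Either $\|\z\|=1$, or $|\Y_\alpha|\ge1$ for some $\alpha$. In the latter case,
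\[
\eta\le|F_\alpha|+|\z|^{d-2}|Q_\alpha|\le\eta/2+C_2|\z|^{d-2}.
\]
So $|\z|\ge c$ in both cases. At the point $\s/|\z|$, every row except $G_3$ has absolute value at most $\varepsilon_0/2$. By the claim, the numbers $\ip{\Y_\alpha}\z/|\z|^2$ form a $\tau$-run with $|r_1|,|r_2|\le1/10$. They are rational when $\s$ is, and then Lemma \ref{circuit}(ii) yields a solution cell. The same lemma gives $|G_3(\s)|\ge c^d/2\ge\varepsilon_1$. Thus, whether or not \eqref{small} holds, some row has absolute value at least $\varepsilon_1\|\s\|^d$. Hence $\nu(\F)\ge\varepsilon_1$.

Up to the names of the variables, the rows come from a finite list depending only on $m$. Multiplying them by a common denominator preserves both conclusions and gives an integer tensor of bounded norm.
\end{proof}

The real B\'ezout theorem states that $n-1$ real forms of odd degree in $n$ variables have a common nonzero real root. Theorem \ref{hardF} determines its complexity.

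\begin{corollary}\label{bezout}
Fix an odd $d\ge3$. Given rational forms $f_1,\dots,f_{n-1}$ of degree $d$ in $n$ variables and $\varepsilon>0$, finding $\s$ with $\|\s\|=1$ and $|f_i(\s)|\le\varepsilon$ for all $i$ is $\PPA$-complete. It remains so for a constant $\varepsilon$ and forms with boundedly many monomials and bounded integer coefficients.
\end{corollary}

\begin{proof}
For hardness, take the first $n-1$ rows in Theorem \ref{hardF}. For membership, map $\z\in[-2,2]^{n-1}$ to $\s=(\z,1)$ if $\|\z\|\le1$, and to $\s=(\z/\|\z\|,2-\|\z\|)$ otherwise. Then $\|\s\|=1$, and the map $\z\mapsto(f_i(\s))_i$ is odd on the boundary. So (S1) applies.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Membership is Proposition \ref{member}. For hardness, start from an instance of \textsc{Tucker}, and let $\F\in T(m,n)$ be the tensor of Theorem \ref{hardF}. Apply Theorem \ref{embed} with $\delta=\varepsilon_1/(2C_1)$, and write $C_3=C(m,\delta)$. Since $\|\F\|\le C_1$ and $\delta\|\F\|\le\varepsilon_1/2\le\nu(\F)/2$, the resulting pair $\{\A,\B\}$ satisfies (i) and (ii) with constants depending only on $m$. Let $\q=\e_n\in\R^N$.

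Let $(\x,\y)$ be an $\varepsilon$-solution, and use the notation of Theorem \ref{embed}(ii). Then $\|\ba-\e_n\|\le\varepsilon$ and $\|\bb\|\le\varepsilon$. With $\varepsilon'=(1+C_1C_3)\varepsilon$, inequality \eqref{approx} gives
\begin{equation}\label{final}
\|\F\s^d-\e_n\|\le\tfrac12\varepsilon_1\|\s\|^d+\varepsilon' .
\end{equation}
Choose the constant $\varepsilon$ so that $\varepsilon'\le\varepsilon_1/(4(C_1+\varepsilon_1))$. In particular $\varepsilon'\le1/2$. The $n$-th coordinate of \eqref{final} then gives $(C_1+\varepsilon_1)\|\s\|^d\ge1/2$. Hence $\s\ne\0$ and $\varepsilon'\le\frac12\varepsilon_1\|\s\|^d$. The other coordinates of \eqref{final} now give \eqref{small}. By Theorem \ref{hardF}, a solution cell can be computed from $\s$ in polynomial time. In view of (S3), this completes the proof.
\end{proof}

\subsection{Comparison with the TCP}

\begin{theorem}\label{tcp}
For every even $m\ge4$, the problem $P$-{\rm TCP}$_m$ is $\PPAD$-complete. Hardness holds for a constant $\varepsilon$ and integer $P$ tensors $\B$ with $\|\B\|$ and $1/\mu(\I,\B)$ bounded.
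\end{theorem}

\begin{proof}
Membership is Proposition \ref{member}. Given an instance of \textsc{Pure-Circuit}, let $\y$ have one coordinate $t$ and two coordinates $y_v,\bar y_v$ for each node $v$. Attach a linear form $\ell_v$ to each node as follows. If $w$ is the output of a NOR gate with inputs $u,v$, let $\ell_w=2t-3y_u-3y_v$. If $v,w$ are the outputs of a PURIFY gate with input $u$, let $\ell_v=4y_u-t$ and $\ell_w=4y_u-2t$. For a large integer constant $D$, let $\B$ have the rows
\[
t^d,\qquad y_v^d+Dt^{d-1}(y_v+\bar y_v-t),\qquad \bar y_v^{\,d}+Dt^{d-1}(\bar y_v+\ell_v-t)
\]
in the positions of $t$, $y_v$ and $\bar y_v$. Let $\q$ be $-1$ in the position of $t$ and $0$ elsewhere.

Suppose $\x*\y\le\0$ and $\|(\x,\y)\|=1$, and let $\varrho=\|\x^{[d]}-\B\y^d\|$. The first row gives $|t|^d\le\varrho$. Every row then gives $|x_i|^d+|y_i|^d\le\varrho+O(D\varrho^{(d-1)/d})$. So $\varrho$, and hence $\mu(\I,\B)$, is at least a positive constant depending only on $m$ and $D$.

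Now take an $\varepsilon$-solution with $\varepsilon$ small. We have $\y\ge\0$. Each coordinate of $\B\y^d+\q$ is at least $-\varepsilon$, and it is at most $\varepsilon$ if the corresponding coordinate of $\y$ is positive. This gives in turn $|t^d-1|\le\varepsilon$, $y_v\le2$ and $\bar y_v=O(1)$, with constants independent of $D$. Dividing the rows by $Dt^{d-1}$, we obtain
\[
\bar y_v=(1-\ell_v)^++O(\varepsilon+1/D),\qquad y_v=(1-\bar y_v)^++O(\varepsilon+1/D),
\]
where $\ell_v$ is evaluated at $t=1$. For suitable constants $\varepsilon$ and $D$, each $y_v$ is therefore within $1/10$ of $[\ell_v]_0^1$. Assign $0$ to $v$ if $y_v\le1/10$, assign $1$ if $y_v\ge9/10$, and assign $\bot$ otherwise.

At a NOR gate, $\ell_w\ge1$ if both inputs are $0$, and $\ell_w\le0$ if some input is $1$. At a PURIFY gate, $\ell_w\le0$ if $y_u\le1/2$, and $\ell_v\ge1$ if $y_u\ge1/2$. Moreover, both forms are at most $0$ if $u$ is assigned $0$, and both are at least $1$ if $u$ is assigned $1$. So all gates are satisfied, and (S4) gives hardness.
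\end{proof}

Theorems \ref{main} and \ref{tcp} together describe the computational relation between the two problems.

\begin{corollary}
Let $m,m'\ge4$ be even. Then $\PP$-{\rm HTCP}$_m$ reduces to $P$-{\rm TCP}$_{m'}$ if and only if $\PPA=\PPAD$.
\end{corollary}

\section{Conclusion}

We have shown that the HTCP with a $\PP$ tensor pair is PPA-complete in every even order $m\ge4$, while the TCP with a $P$ tensor is PPAD-complete. Unless these classes coincide, the use of Borsuk's theorem in \cite{YSP} cannot be replaced by an efficient reduction to a Brouwer fixed point problem. The reason is that $\PP$ tensor pairs simulate all nonsingular tensor equations. We have not tried to optimize the constants. Our construction does not address the strong $\PP$ tensor pairs of \cite{YSP}, for which the solution is unique, and we leave their complexity open.

\end{document}
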